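\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Subgradient flows and fast switching:\\
a pathwise proof for randomised thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for sparse inversion and binary classification alternate
between a linear flow and a thresholding flow. Latz (2022) lets a two-state
Markov process decide which of the two is active. His main approximation theorem
says that the switched system converges weakly to the full subgradient flow as
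the switching rate grows. Its proof passes through Feller generators, tightness,
and perturbed test functions.

In this note, we derive the theorem from a deterministic estimate: on a bounded
time interval, the squared error is at most a constant times the largest
difference between the times spent in the two subflows. To prove the estimate,
we add two subgradient inequalities and integrate by parts. The law of large
numbers then gives the theorem for both problems, with almost sure convergence
under a natural coupling. As a complement, we obtain the optimal mean-square
rate and examine in which sense the convergence is uniform over all times.
\end{abstract}

\section{Introduction}
Many reconstruction and labelling tasks lead to the minimisation of a quadratic
data misfit plus a non-smooth regulariser. The subgradient flow of the sum is
hard to simulate, whereas the flow of each summand is simple: one is linear, the
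other is a thresholding. Forward-backward splitting \cite{CP} and the
Merriman--Bence--Osher scheme \cite{MBO} both take advantage of such a structure.

Latz \cite{Latz} has introduced a continuous-time model of these methods in which
the two flows take turns at random times. His main approximation result,
\cite[Theorem 6.4]{Latz}, states that fast switching recovers the flow of the
sum, both for an $\ell_1$-regularised inverse problem and for a non-convex
discrete Allen--Cahn equation. We give a short and elementary proof of this
result.

\subsection{Problem setting and motivation.}
\paragraph{Switched subgradient flows.}
Let $X:=\R^n$ carry the Euclidean norm $\|\cdot\|$. As in \cite{Latz}, $\partial$
is the proximal subdifferential: $v\in\partial\Phi(x)$ if, for some $\rho>0$,
\[
\langle v,z-x\rangle\le\Phi(z)-\Phi(x)+\rho\|z-x\|^2
\qquad\text{for all $z$ near $x$.}
\]
A \emph{switching signal} is a right-continuous function
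$\bsi:[0,\infty)\to\{0,1\}$ with finitely many jumps in each bounded interval.
Given potentials $\Phi_0,\Phi_1:X\to\R$ and a point $x^{(0)}\in X$, we compare the
\emph{full flow} $x$ with the \emph{switched flow} $y$:
\begin{align}
\dot x(t)&\in-\tfrac12\partial\Phi_0(x(t))-\tfrac12\partial\Phi_1(x(t)),
 & x(0)&=x^{(0)},\label{eq:full}\\
\dot y(t)&\in-\partial\Phi_{\bsi(t)}(y(t)),
 & y(0)&=x^{(0)}.\label{eq:switched}
\end{align}
Solutions are locally absolutely continuous and satisfy the inclusions for almost
every $t>0$. We also set
\[
s(t):=2\bsi(t)-1\in\{-1,1\},\qquad S(t):=\int_0^t s(r)\dd r\qquad(t\ge0).
\]
Thus, the \emph{imbalance} $S(t)$ is the time spent so far in state $1$ minus the
time spent in state $0$.

\paragraph{The stochastic approximation.}
Let $\bsi_\lambda$ be the Markov process on $\{0,1\}$ that leaves either state at
rate $\lambda>0$; its initial distribution is fixed, but arbitrary. We write
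$y_\lambda,s_\lambda,S_\lambda$ for the objects belonging to this signal and call
$y_\lambda$ the \emph{stochastic approximation} of $x$. The claim is that
$y_\lambda\Rightarrow x$, as $\lambda\to\infty$. Here, `$\Rightarrow$' is weak
convergence in $C([0,\infty);X)$, equipped with the topology of uniform
convergence on bounded intervals. For continuous paths, this is the convergence
provided by the theory \cite{Kushner} on which \cite{Latz} relies. The uniformity
in time mentioned in \cite{Latz} could also be read as referring to the whole
half-line; we treat such readings in Sections~\ref{sec:long} and
\ref{sec:examples}.

\paragraph{Why potentials?}
A proof by generators compares velocities, and at a kink the velocities do not
average. For $\Phi_0(x)=\frac12(x-\frac12)^2$ and $\Phi_1(x)=|x|$, the two subflows
started at $0$ have initial velocities $\frac12$ and $0$, but the full flow stays
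at rest. Kinks cannot be ignored, as thresholding holds the process there for
positive amounts of time. The potentials, in contrast, average exactly and are
Lipschitz continuous along the paths. We therefore work with the potentials.

\subsection{Contributions and outline.}
This note contains the following results:
\begin{itemize}
\item We bound the distance between $y$ and $x$ in terms of the imbalance, for
every switching signal, and deduce \cite[Theorem 6.4]{Latz} for both problems and
all admissible parameters.
\item We show that the mean-square error is of order $1/\lambda$. This bound holds
uniformly over $t\ge0$ under the assumptions of the ergodicity theorems in
\cite{Latz}.
\item We give examples showing that the order is optimal and that uniformity over
$t\ge0$ fails in general.
\end{itemize}
Section~\ref{sec:problems} recalls the two problems, and Section~\ref{sec:approx}
proves the theorem. No result of \cite{Latz} enters the proof. The complements in
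Sections~\ref{sec:long} and \ref{sec:examples} are not needed for it either.
Section~\ref{sec:concl} concludes.

\section{Sparse inversion and classification}\label{sec:problems}
In each problem, we identify constants $\mu>0$ and $\kappa\ge0$ such that
\begin{equation}\label{eq:convex}
\Phi_j+\frac{\kappa_j}{2}\|\cdot\|^2\ \text{ is convex}\quad(j=0,1),
\qquad\text{where }\kappa_0:=-\mu,\quad\kappa_1:=\kappa.
\end{equation}

\subsection{Sparse inversion}
Let $A\in\R^{m\times n}$ have rank $n$, let $b\in\R^m$, and set
\[
\Phi_0(x):=\tfrac12\|Ax-b\|^2,\qquad\Phi_1(x):=\|x\|_1 .
\]
Then \eqref{eq:convex} holds with $\kappa=0$ and with $\mu$ the smallest eigenvalue
of $A^TA$. Following \cite{Latz}, we denote the full flow, the \emph{sparse
inversion flow}, by $\zeta$ and its stochastic approximation by $\theta_\lambda$.

\subsection{Classification}
Let $\alpha,\varepsilon>0$, let $P$ be the projection onto a subspace $X'$ of $X$,
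let $d\in X'$, and let the discrete Laplacian $\triangle'$ be any symmetric,
negative definite matrix. Set
\[
\Phi_0(x):=\frac\alpha2\|Px-d\|^2-\frac\varepsilon2\langle x,\triangle'x\rangle,
\qquad\Phi_1(x):=\frac1\varepsilon\sum_{k=1}^nW(x_k),
\]
where $W(r):=\frac12(1-r^2)$ for $|r|\le1$ and $W(r):=|r|-1$ otherwise. The double
well $W$ is $1$-Lipschitz, and
\[
W(r)+\tfrac12r^2=\max\left\{\tfrac12,\ \tfrac12r^2+|r|-1\right\}
\]
is convex. Hence \eqref{eq:convex} holds with $\kappa=\varepsilon^{-1}$ and with
$\mu$ the smallest eigenvalue of $\alpha P^TP-\varepsilon\triangle'$. The full flow
solves the \emph{discrete Allen--Cahn equation}. We denote it by $\xi$ and its
stochastic approximation by $\eta_\lambda$.

\subsection{Subgradients and well-posedness}
We need two standard properties of the subgradients.

\begin{lemma}\label{lem:sub}
In both problems, $\Phi_0$ and $\Phi_1$ are Lipschitz on bounded sets, and there
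is $K>0$ such that for $j\in\{0,1\}$, $x,z\in X$, and $v\in\partial\Phi_j(x)$,
\begin{align}
\|v\|&\le K(1+\|x\|),\label{eq:growth}\\
\langle v,z-x\rangle&\le\Phi_j(z)-\Phi_j(x)+\frac{\kappa_j}{2}\|z-x\|^2.
\label{eq:sub}
\end{align}
\end{lemma}
\begin{proof}
The potential $\Phi_0$ is quadratic and $\Phi_1$ is globally Lipschitz. This gives
the first claim and \eqref{eq:growth}. For small $\tau>0$, the definition of
$\partial$ and \eqref{eq:convex} yield
\begin{align*}
\tau\langle v,z-x\rangle-\rho\tau^2\|z-x\|^2
&\le\Phi_j(x+\tau(z-x))-\Phi_j(x)\\
&\le\tau\big(\Phi_j(z)-\Phi_j(x)\big)+\frac{\kappa_j}{2}\tau(1-\tau)\|z-x\|^2 .
\end{align*}
Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain \eqref{eq:sub}.
\end{proof}

That the flows are well-defined is classical. If $\Phi:X\to\R$ is convex after
adding a multiple of $\|\cdot\|^2$, then $\dot z\in-\partial\Phi(z)$ has exactly one
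solution on $[0,\infty)$ for each initial value, and $z(t)$ is continuous in
$(t,z(0))$; see \cite[Chapter III]{Brezis}. As $\Phi_0$ is quadratic,
\eqref{eq:full} is the case $\Phi=\frac12(\Phi_0+\Phi_1)$. We solve
\eqref{eq:switched} from one jump to the next, so $y(t)$ is a measurable function
of the signal up to time $t$.

\section{Approximation properties}\label{sec:approx}
We treat both problems at once and begin with the deterministic estimate.

\begin{lemma}\label{lem:path}
Let $x^{(0)}\in X$ and $T>0$. There is a constant $C$ such that, for every
switching signal,
\[
\sup_{t\le T}\|y(t)-x(t)\|^2\le C\sup_{t\le T}|S(t)|.
\]
\end{lemma}
\begin{proof}
1. Define the functions of time $u:=\|y-x\|^2$ and $D_j:=\Phi_j(x)-\Phi_j(y)$. We
apply \eqref{eq:sub} to the subgradient in \eqref{eq:switched} and to the two
subgradients in \eqref{eq:full}. Since $\kappa_j\le\kappa$, we have almost
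everywhere
\begin{equation}\label{eq:two}
\langle\dot y,y-x\rangle\le D_{\bsi}+\frac\kappa2u,
\qquad
\langle\dot x,x-y\rangle\le-\frac{D_0+D_1}{2}+\frac\kappa2u.
\end{equation}
The left-hand sides add up to $\dot u/2$, and $2D_{\bsi}-D_0-D_1=s\,(D_1-D_0)$.
Thus,
\begin{equation}\label{eq:key}
\frac{\mathrm d}{\mathrm dt}\big(e^{-2\kappa t}u(t)\big)\le s(t)h(t),
\qquad\text{where }h(t):=e^{-2\kappa t}\big(D_1(t)-D_0(t)\big).
\end{equation}

2. By \eqref{eq:growth} and Gr\"onwall's inequality, $1+\|x\|$ and $1+\|y\|$ are at
most $M:=(1+\|x^{(0)}\|)e^{KT}$ on $[0,T]$, so both paths have speed at most $KM$.
As the potentials are Lipschitz on bounded sets, $h$ is Lipschitz on $[0,T]$ with
a constant $L$ that does not depend on the signal. Since $u(0)=h(0)=0$,
\eqref{eq:key} and integration by parts give, for $t\le T$,
\[
e^{-2\kappa t}u(t)\le\int_0^ts(r)h(r)\dd r
=\int_0^t\big(S(t)-S(r)\big)\dot h(r)\dd r\le2LT\sup_{r\le T}|S(r)|.\qedhere
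\]
\end{proof}

From probability, we only need the strong law of large numbers for occupation
times: for an irreducible Markov process on a finite set with any initial
distribution, the fraction of time spent in a state converges almost surely to
the stationary probability of that state \cite[Theorem 3.8.1]{Norris}. For
$\bsi_1$, both of these probabilities are $\frac12$, so
\begin{equation}\label{eq:lln}
S_1(t)/t\to0\qquad(t\to\infty)\qquad\text{almost surely.}
\end{equation}
This brings us to \cite[Theorem 6.4]{Latz}.

\begin{theorem}\label{thm:main}
Let $\zeta$ and $\theta_\lambda$ start from a common point $\theta^{(0)}\in X$, and
let $\xi$ and $\eta_\lambda$ start from a common point $\eta^{(0)}\in X$. Then,
\[
(\theta_\lambda(t))_{t\ge0}\Rightarrow(\zeta(t))_{t\ge0}
\quad\text{and}\quad
(\eta_\lambda(t))_{t\ge0}\Rightarrow(\xi(t))_{t\ge0}
\qquad(\lambda\to\infty).
\]
If the signals are realised as $\bsi_\lambda(t)=\bsi_1(\lambda t)$, the paths
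converge almost surely, uniformly on every bounded interval.
\end{theorem}
\begin{proof}
The process $\bsi_1(\lambda\,\cdot)$ has the law of $\bsi_\lambda$, and almost sure
convergence implies weak convergence. So it suffices to prove the last statement.
Fix an outcome for which \eqref{eq:lln} holds, and let $\delta>0$. There is
$c_\delta<\infty$ with $|S_1(t)|\le\delta t+c_\delta$ for all $t\ge0$. Since
$S_\lambda(t)=S_1(\lambda t)/\lambda$, we have
\[
\sup_{t\le T}|S_\lambda(t)|\le\delta T+c_\delta/\lambda\qquad(T>0).
\]
Let $\lambda\to\infty$, then $\delta\downarrow0$, and apply Lemma~\ref{lem:path}.
\end{proof}

\begin{remark}\label{rem:general}
The potentials enter only through Lemma~\ref{lem:sub}, with $\kappa$ in place of
$\kappa_j$. In particular, the rank condition on $A$ can be dropped. The signal
enters only through \eqref{eq:lln}. Hence the exponential waiting times may be
replaced by any independent, identically distributed, positive waiting times of
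finite mean. This includes deterministic alternation.
\end{remark}

We close the section with a comparison to earlier work. The proof in \cite{Latz}
establishes the Feller property, computes right derivatives and generators case by
case, shows tightness, and verifies the hypotheses of Kushner's perturbed test
function theorem \cite{Kushner}. Of all this, only the uniform Lipschitz bound on
the paths, which is used there for tightness, reappears above.

The closest other work that we know is by Dom\'inguez Corella and Hern\'andez
\cite{DH}, who build on the random batch method \cite{JLL}; see also \cite{ES}.
They switch between convex potentials on a Hilbert space that are drawn
independently on a deterministic time grid, with sparse inversion as an example.
For locally Lipschitz potentials, they bound the mean-square error at each time by
a multiple of the step size \cite[Theorem 2.4]{DH}, and they indicate extensions to
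semiconvex potentials and other grids. They, too, differentiate the squared error.
Their argument then rests on monotonicity, on a decomposition of the minimal
subgradient and its variance, and on the independence of the draws. To reach
Theorem~\ref{thm:main} along that route, one would also have to represent the
Markov signal by independent draws on a random grid, and to pass from fixed times
to whole paths. Lemma~\ref{lem:path} needs none of these steps. The reason is that
in \eqref{eq:key} the sign $s$ multiplies values of the potentials, which are
Lipschitz in time, rather than subgradients, which may jump. The cancellation
therefore takes place path by path and directly in the supremum norm.

The individual tools are not new. The inequalities \eqref{eq:two} are evolution
variational inequalities, see \cite[Chapter 4]{AGS}. Discrete versions of them are
used by Cl\'ement and Maas \cite{CM} to prove a Trotter product formula; for convex
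functionals on Hilbert spaces, such formulas go back to Kato and Masuda \cite{KM}.
Integrating a rapidly oscillating factor by parts is a classical device in
averaging. For Lipschitz vector fields, it is also classical that averaging
follows from a law of large numbers, see \cite[Chapter 7]{FW} and
\cite[Lemma 7.1]{BS}.

\section{Longtime behaviour}\label{sec:long}
So far, we have used neither the strong convexity of $\Phi_0$ nor the exponential
law of the waiting times. With them, the same computation gives a rate and
controls large times.

\begin{proposition}\label{prop:rate}
In both problems and for every $x^{(0)}\in X$, there is a constant $L$ such that
\[
\E\|y_\lambda(t)-x(t)\|^2\le\frac{L}{2\lambda}\int_0^te^{-(\mu-\kappa)r}\dd r
\qquad(t\ge0,\ \lambda>0).
\]
In particular, $\sup_{t\ge0}\E\|y_\lambda(t)-x(t)\|^2=O(1/\lambda)$ always holds in
sparse inversion, and it holds in classification if $\mu>\varepsilon^{-1}$.
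\end{proposition}
\begin{proof}
1. There is $R\ge\|x^{(0)}\|$ such that $\langle v,z\rangle\ge0$ whenever
$\|z\|\ge R$ and $v\in\partial\Phi_0(z)\cup\partial\Phi_1(z)$. Indeed,
$\langle\nabla\Phi_0(z),z\rangle\ge\mu\|z\|^2-\|\nabla\Phi_0(0)\|\|z\|$. For the
$\ell_1$-norm, $\langle v,z\rangle=\|z\|_1$. For the double well, every
$w\in\partial W(r)$ satisfies $wr\ge|r|-2$, so that
$\langle v,z\rangle\ge\varepsilon^{-1}(\|z\|_1-2n)$. Hence $\|x\|$ and
$\|y_\lambda\|$ cannot increase beyond $R$, and by \eqref{eq:growth} both paths have
speed at most $K(1+R)$.

2. We repeat the first step in the proof of Lemma~\ref{lem:path}, but keep the
constants $\kappa_j$. The last terms in \eqref{eq:two} become
$\frac12\kappa_{\bsi}u$ and $\frac14(\kappa-\mu)u$, respectively. As
$2\kappa_{\bsi}=(\kappa-\mu)+s_\lambda(\kappa+\mu)$, adding the inequalities gives
\[
\dot u\le-(\mu-\kappa)u+s_\lambda g,
\qquad\text{where }g:=D_1-D_0+\frac{\kappa+\mu}{2}u.
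\]
Therefore,
\begin{equation}\label{eq:duhamel}
u(t)\le\int_0^te^{-(\mu-\kappa)(t-r)}s_\lambda(r)g(r)\dd r.
\end{equation}
We have $g(0)=0$, and by Step 1, $g$ is Lipschitz on $[0,\infty)$ with a
deterministic constant $L$ that does not depend on $\lambda$.

3. Let $\mathcal F_q$ be generated by the signal up to time $q$. We choose the
version $\dot g(q):=\limsup_{k\to\infty}k\,(g(q)-g(q-1/k))$, $k\in\mathbb N$, of
the derivative. It is jointly measurable, $\mathcal F_q$-measurable for each $q>0$,
and bounded by $L$. The number of jumps in $(q,r]$ is independent of
$\mathcal F_q$ and Poisson distributed with mean $\lambda(r-q)$, so
$\E[s_\lambda(r)\mid\mathcal F_q]=e^{-2\lambda(r-q)}s_\lambda(q)$. Thus,
\[
\E[s_\lambda(r)g(r)]=\int_0^r\E[s_\lambda(r)\dot g(q)]\dd q
=\int_0^re^{-2\lambda(r-q)}\E[s_\lambda(q)\dot g(q)]\dd q\le\frac{L}{2\lambda}.
\]
Taking expectations in \eqref{eq:duhamel} completes the proof.
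\end{proof}

The condition $\mu>\varepsilon^{-1}$ is the one under which ergodicity is obtained
in \cite[Theorem 5.5]{Latz}. The order $1/\lambda$ is the analogue of the rate in
\cite{DH}, and it agrees with the sample variances in \cite[Table 7.1]{Latz}.

\section{Illustrations}\label{sec:examples}
Two examples with $n=1$ show the limits of uniformity in time.

\subsection{Sparse inversion}
Take $\Phi_0(x)=\frac12(x-4)^2$ and $\Phi_1(x)=|x|$, as in
\cite[Subsection 7.1]{Latz}, and start at $3$. Then $\zeta\equiv3$, and
$\theta_\lambda$ stays in $[0,4]$. Almost surely, some visit of $\bsi_\lambda$ to
state $1$ lasts longer than $4$, and at its end $\theta_\lambda$ equals $0$. So, for
every $\lambda>0$,
\[
\sup_{t\ge0}|\theta_\lambda(t)-\zeta(t)|=3\qquad\text{almost surely.}
\]
Theorem~\ref{thm:main} would therefore be false for the supremum norm on
$[0,\infty)$. Likewise, the supremum in Proposition~\ref{prop:rate} cannot be moved
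inside the expectation.

\subsection{Classification}
Take $X'=X$, $d=0$, $\varepsilon=1$, $\alpha=\frac12$, and $\triangle'=-\frac12$.
Then $\Phi_0(x)=\frac12x^2$, $\Phi_1=W$, and $\mu=\varepsilon^{-1}=1$. We start at
$\frac12$. As $\Phi_0+\Phi_1$ is constant on $[-1,1]$, we have $\xi\equiv\frac12$.
The process $\eta_\lambda$ stays in $(0,1]$ and solves
$\dot\eta_\lambda=s_\lambda\eta_\lambda$, except while it rests at $1$ in state $1$.
Hence,
\[
0<\eta_\lambda(t)\le\tfrac12\exp(S_\lambda(t))\quad(t\ge0),
\qquad\text{with equality for }t\le\log2.
\]
From $\E[s_\lambda(q)s_\lambda(r)]=e^{-2\lambda|r-q|}$, we get
$\E[S_\lambda(t)^2]=t/\lambda-(1-e^{-2\lambda t})/(2\lambda^2)$. For
$0<t\le\log2$, we have $|\eta_\lambda(t)-\xi(t)|\ge|S_\lambda(t)|/4$. Thus, the
order $1/\lambda$ in Proposition~\ref{prop:rate} cannot be improved.

By the central limit theorem for Markov processes \cite{Bhatt},
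$S_\lambda(t)/\sqrt t$ converges in law to $\mathrm N(0,1/\lambda)$, as
$t\to\infty$. So $\mathbb P(S_\lambda(t)\le-\log2)\to\frac12$, and for every
$\lambda>0$,
\[
\liminf_{t\to\infty}\mathbb P\left(|\eta_\lambda(t)-\xi(t)|\ge\tfrac14\right)
\ge\tfrac12 .
\]
Without the strict inequality $\mu>\varepsilon^{-1}$, even the one-time
distributions need not converge uniformly over $t\ge0$.

\section{Conclusions and outlook}\label{sec:concl}
Randomised thresholding approximates the sparse inversion flow and the discrete
Allen--Cahn equation because, in the limit, both subflows receive the same share
of every time interval. The subgradient inequality and one integration by parts
turn this observation into a proof. We mention one direction in which more work is
needed.

\paragraph{Constraints.}
We have used that the potentials are finite and locally Lipschitz. This excludes
indicator functions and the double-obstacle potential, for which $D_1$ can be
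infinite. A pathwise estimate for these would require a substitute for the
function $h$ in \eqref{eq:key}.

\end{document}
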